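# Sharp Bounds for Fair Online Load Balancing with Machine Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Meyerson, and Plotkin proved that greedy online assignment of $n$ unit jobs to $m$ identical 1-∞ machines is globally $O(\log n)$-fair. Buchbinder and Naor improved this to $O(\log m)$. We show that the exact ratio is $\lfloor\log_2 m\rfloor+1$, which no deterministic algorithm can beat.

Our main result removes the assumption that the machines are identical. With arbitrary capacities, greedy can be $\Omega(m)$ away from fair. We give a deterministic algorithm for unit jobs that is globally $(\log_2 m+O(\log^{4/5}m))$-fair for all capacities. Among deterministic algorithms this is optimal, including the leading constant.

We also consider weighted jobs, which are groups of users that must share a machine. On identical machines greedy remains globally $(1+\log_2 m)$-fair. With both weights and capacities, the best deterministic ratio is $\Theta(\sqrt m)$.

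## 1 Introduction

**Fairness on Unequal Machines.** In 1-∞ load balancing, jobs arrive online and each must be placed on one of a given subset of the machines. The jobs on a machine share its bandwidth equally. Following Kleinberg, Rabani, and Tardos [11], Goel, Meyerson, and Plotkin [10] call an allocation *globally $\alpha$-fair* if, for every $k$, its $k$ poorest jobs receive at least a $1/\alpha$ fraction of what the $k$ poorest jobs receive in any other allocation. This one condition controls the minimum bandwidth, the total bandwidth, and every prefix in between.

The main theorem of [10] is that the greedy algorithm is globally $O(\log n)$-fair. Buchbinder and Naor [6] answered the open problem of that paper by proving $O(\log m)$, which is the right order. Both results assume that all machines have the same capacity, and for greedy this assumption is essential. With unequal capacities its ratio can be $\Omega(m)$, and also $\Omega(\log n)$ (Theorem 3.10).

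We determine the best deterministic ratio with and without this assumption, for unit jobs and for weighted jobs. A job of weight $w$ consists of $w$ users who must be placed together, and fairness is measured over users. Throughout, $\log$ means $\log_2$.

| | Unit jobs | Weighted jobs |
|---|---|---|
| Identical machines | exactly $\lfloor\log m\rfloor+1$ | between $\lfloor\log m\rfloor+1$ and $\log m+1$ |
| Arbitrary capacities | $\log m+O(\log^{4/5}m)$ | $\Theta(\sqrt m)$ |

The lower left entry, Theorem 3.7, is our main result. It says that unequal capacities cost only a lower-order term, however widely they are spread. The lower right entry shows that no logarithmic bound survives when weights are added as well.

**Related work:** Azar, Naor, and Rom [3] gave logarithmic upper and lower bounds for the maximum load. We reuse their lower bound and their idea of cutting the greedy schedule into layers, which also appears in [10]. Lim, Lee, and Chang [12] sharpened the analysis of greedy for the maximum load, and Theorem 3.2 extends their bound to all prefixes.

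Banerjee, Deo-Campo Vuong, and Kleinberg [4] proved that water-filling is minimax optimal in the majorization order for divisible jobs, and Deo-Campo Vuong [8] treated indivisible resources. These works compare machines symmetrically. In Theorem 3.1 our contribution is the value of the fairness ratio, rather than the principle that greedy is optimal.

For unequal capacities, the exponential potential of Aspnes *et al.* [1] gives $O(\log m)$ for the minimum bandwidth alone. We use such a potential as one component. The fair routing algorithms of [9, 7] allow capacities, but they control the bandwidths themselves and lose further logarithmic factors. We know of no earlier $O(\log m)$ bound for all prefixes with arbitrary capacities. Our tight sets are in the spirit of lexicographically optimal flows [14] and of the analysis of online matching in [5]. The exponent $1+\epsilon$ in Section 3.3 is suggested by the greedy rule for $L_p$ norms [2].

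## 2 Measuring Fairness by Truncated Loads

For a vector $v$, write $v_{(i)}$ for its $i$-th smallest component.

**Definition 2.1** ([10]) *A vector $v$ is* $\alpha$-supermajorized *by $v'$ if $\alpha\sum_{i\le k}v_{(i)}\ge\sum_{i\le k}v'_{(i)}$ for every $k$.*

### 2.1 One-Infinity Load Balancing with Capacities and Weights

There are $m$ machines, and machine $i$ has a known capacity $c_i>0$. The machines are *identical* if every $c_i=1$. Job $j$ arrives with a nonempty feasible set $F_j$ and an integer weight $w_j\ge1$, and must be placed irrevocably on a machine of $F_j$. *Unit* jobs have $w_j=1$. The load $L_i$ is the total weight on machine $i$, and each user there receives bandwidth $c_i/L_i$.

A *benchmark* is any offline assignment $j\mapsto o(j)\in F_j$, together with any division of each machine's capacity among its users. Its loads are denoted by $O_i$.

**Definition 2.2** *An algorithm is* globally $\alpha$-fair *if its vector of user bandwidths is always $\alpha$-supermajorized by that of every benchmark. On identical machines, it is* globally $\alpha$-balanced *if, for every $s$, its $s$ largest loads always sum to at most $\alpha$ times the $s$ largest loads of every benchmark.*

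For $\tau\ge0$, define the truncated load
$$\Phi_\tau(L)=\sum_i\min(L_i,\tau c_i).$$
The next lemma is a form of the classical threshold test for majorization [13].

**Lemma 2.3** *Let $\alpha\ge1$. Suppose an algorithm always satisfies*
$$\Phi_{\alpha\tau}(L)\ge\Phi_\tau(O)\quad\text{for every benchmark and every }\tau>0.\tag{1}$$
*Then it is globally $\alpha$-fair. On identical machines it is also globally $\alpha$-balanced.*

**Proof:** The sum of the $k$ smallest entries of a nonnegative $N$-vector $v$ equals $\max_{b\ge0}\{\sum_u\min(v_u,b)-(N-k)b\}$. Let $v$ and $v'$ be the bandwidth vectors of the algorithm and the benchmark. For $b>0$,
$$\sum_u\min(\alpha v_u,b)=b\,\Phi_{\alpha/b}(L)\ge b\,\Phi_{1/b}(O)=\sum_i\min(bO_i,c_i)\ge\sum_u\min(v'_u,b).$$
This proves fairness.

On identical machines, (1) says that $\sum_i(L_i-\alpha\tau)^+\le\sum_i(O_i-\tau)^+$. The sum of the $s$ largest entries of a load vector $L$ is $\min_{t\ge0}\{st+\sum_i(L_i-t)^+\}$. Take the minimizer $\tau$ for $O$ and use $t=\alpha\tau$ for $L$. ■

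Sections 3.1 and 3.3 use the following picture. Fix a benchmark and $\tau$. Choose numbers $y_j\in[0,w_j]$ with $\sum_{j:o(j)=i}y_j=\min(O_i,\tau c_i)$ for each $i$. Draw machine $i$ as a column of some *width* $g_i>0$, and stack the algorithm's jobs in it in order of arrival, so that its height is $L_i/g_i$. *Mark* the bottom $y_j$ units of each job $j$. Define the *deficit* at height $h\ge0$ by
$$D(h)=\Phi_\tau(O)-\sum_i\min(L_i,hg_i).$$
The total marked weight is $\Phi_\tau(O)$, so the following is immediate.

**Lemma 2.4** *The marked weight above height $h$ is at least $D(h)$. If machines of total width $W$ have final height at least $h$, then $D(h')\ge D(h)+(h-h')W$ for $0\le h'\le h$.*

## 3 The Algorithms and their Fairness Properties

### 3.1 The greedy algorithm on identical machines

Greedy places each job on a least loaded feasible machine, with arbitrary tie-breaking. Take all widths equal to 1, so that $D(h)=\Phi_\tau(O)-\Phi_h(L)$. Let $k=\lfloor\log m\rfloor$.

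**Theorem 3.1** *For unit jobs on identical machines, greedy is globally $(k+1)$-fair and globally $(k+1)$-balanced.*

**Proof:** First let $\tau$ be a positive integer. For $t\ge1$, let $M_t$ be the set of machines with final load at least $t\tau$. A job with marked weight above $t\tau$ found all its feasible machines at load at least $t\tau$, so its benchmark machine is in $M_t$. Lemma 2.4 gives
$$D(t\tau)\le\tau|M_t|,\qquad D((t-1)\tau)\ge D(t\tau)+\tau|M_t|.$$
The integers $d_t=\lceil D(t\tau)/\tau\rceil$ therefore satisfy $d_{t-1}\ge d_t+|M_t|\ge2d_t$. Since $d_0\le m<2^{k+1}$, we get $d_{k+1}\le0$. Thus (1) holds with $\alpha=k+1$ at every integer $\tau\ge0$.

Between consecutive integers, $\Phi_\tau(O)$ is linear in $\tau$ and $\Phi_{\alpha\tau}(L)$ is concave. So (1) holds for all $\tau$. ■

**Theorem 3.2** *For weighted jobs on identical machines, greedy is globally $\alpha$-fair and globally $\alpha$-balanced with $\alpha=k+m/2^k\le1+\log m$.*

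**Proof:** Fix $\tau>0$ and $h\ge\tau$. A job with $o(j)=i$ starts at height at most $L_i$, and the marks of all such jobs total at most $\tau$. Their marked weight above $h$ is therefore at most $\tau$. If $L_i<h$, it is at most $\sum_{j:o(j)=i}(y_j-(h-L_i))^+\le(\tau-(h-L_i))^+$. In both cases it is at most $\min(L_i,h)-\min(L_i,h-\tau)$.

Summing over $i$ gives $D(h)\le D(h-\tau)-D(h)$. Hence $D(k\tau)\le m\tau/2^k$. If no load exceeds $\alpha\tau$, then (1) is trivial. Otherwise Lemma 2.4 gives $D(\alpha\tau)\le D(k\tau)-(\alpha-k)\tau\le0$. ■

### 3.2 Global $(1+o(1))\log m$-fairness with arbitrary capacities

In this subsection all jobs are unit jobs. Set
$$\delta=\tfrac14(\log 2m)^{-1/5},\qquad q=1+\delta,\qquad\eta=\delta^3,\qquad K=2/\delta.$$
We will use that $\delta\le1/4$, that $q^3<2$, and that $1+\ln m\le\delta^{-5}$.

A *scale* is an integer power of $q$. Each scale $\sigma$ has a *shared round* $P_\sigma$ and a *private round* $Q_\sigma$. The rounds are ordered as
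$$\cdots<P_\sigma<Q_\sigma<P_{q\sigma}<Q_{q\sigma}<\cdots.$$
Machine $i$ has a *quota* in each round.

- In $P_\sigma$ it is $p_\sigma(i)=\lfloor\sigma c_i\rfloor$. We write $p_\sigma(X)=\sum_{i\in X}p_\sigma(i)$.
- In $Q_\sigma$ it is $\lceil K\sigma c_i\rceil$ if $\sigma c_i\ge\eta$, and zero otherwise.

Each machine passes, in order and at its own pace, through the rounds in which its quota is positive. Since $q\eta<1$, it starts in a private round, whose scale satisfies $\eta\le\sigma c_i<q\eta$.

**The algorithm.** When job $j$ arrives, find the earliest round currently occupied by a machine of $F_j$. The job *belongs* to this round, and is called shared or private accordingly. Let $E_j$ be the set of machines of $F_j$ that are currently in this round.

1. If the round is $Q_\sigma$, place $j$ on any machine of $E_j$. That machine advances if it has now received its quota of jobs of $Q_\sigma$.
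2. If the round is $P_\sigma$, let $A_i$ be the number of shared jobs, of all scales, now on machine $i$. Place $j$ on a machine $i\in E_j$ that minimizes
$$(2-\delta)^{(A_i+1)/(\sigma c_i)}-(2-\delta)^{A_i/(\sigma c_i)}.$$
Call a set $X$ of machines *tight* if at least $p_\sigma(X)$ jobs $j'$ of $P_\sigma$ so far, including $j$, have $E_{j'}\subseteq X$. Every machine that is currently in $P_\sigma$ and lies in a tight set advances.

A machine may receive more or fewer jobs than its quota in a shared round. The quota only determines when it advances.

The shared rounds are responsible for the leading term $\log m$. The private rounds add only a lower-order term to the load. They make up for the rounding in $\lfloor\sigma c_i\rfloor$, and they bring small machines into use early.

**Lemma 3.3** *Fix a scale $\sigma$.*

1. *There is a* shadow assignment *$\mu(j)\in E_j$ of the jobs of $P_\sigma$ that gives each machine $i$ at most $p_\sigma(i)$ jobs.*
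2. *Let $Z$ be the set of machines whose final round is later than $P_\sigma$. At least $p_\sigma(Z)$ jobs of $P_\sigma$ have $F_j\subseteq Z$.*

**Proof:** We claim that two properties hold between arrivals:

- every set $X$ contains $E_j$ for at most $p_\sigma(X)$ jobs of $P_\sigma$;
- no machine currently in $P_\sigma$ lies in a tight set.

A new job $j$ of $P_\sigma$ raises the count only for sets $X\supseteq E_j$. These were not tight, so the first property persists. Step 2 then removes from the round all machines in tight sets. A machine $i$ that enters the round has positive quota and lies in no $E_j$ of the round. It cannot lie in a tight set $X$, since $X\setminus\{i\}$ would then violate the first property. This proves the claim, and part 1 follows from Hall's theorem.

For part 2, take $i\in Z$ with $p_\sigma(i)>0$. It left $P_\sigma$ as a member of a tight set $X$, and tight sets stay tight. The jobs with $E_j\subseteq X$ fill all the quotas in $X$ under $\mu$. So $\mu$ gives $i$ exactly $p_\sigma(i)$ jobs, each with $E_j\subseteq X$.

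For such a job, the machines of $E_j$ were in $P_\sigma$ and lie in a tight set, so they have left. The machines of $F_j\setminus E_j$ were already in later rounds. Hence $F_j\subseteq Z$. ■

Let $A_i^\sigma$ be the final number of shared jobs of scale at most $\sigma$ on machine $i$, and put
$$\beta=\frac{\ln m+(q/\delta)\ln(1/\delta)}{\ln(2-\delta)}.$$

**Lemma 3.4** *For every machine $i$ and scale $\sigma$, we have $A_i^\sigma\le\beta\sigma c_i$.*

**Proof:** Write $a=2-\delta$ and $\Psi_\sigma=\frac1m\sum_i a^{A_i^\sigma/(\sigma c_i)}$. Jobs of different scales may be interleaved in time, but each machine receives its own jobs in order of rounds. So while machine $i$ is in $P_\sigma$, its counter $A_i$ rises from $A_i^{\sigma/q}$ to $A_i^\sigma$. The increments chosen in step 2 for the jobs of $P_\sigma$ therefore sum to
$$m\Psi_\sigma-\sum_i a^{A_i^{\sigma/q}/(\sigma c_i)}\ \ge\ m\Psi_\sigma-m\Psi_{\sigma/q}^{1/q},$$
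where the inequality uses the concavity of $z^{1/q}$.

The increment chosen for job $j$ is at most the one offered by $i=\mu(j)$. Since $\sigma c_i\ge1$, that offer is at most
$$a^{A_i^\sigma/(\sigma c_i)}\big(a^{1/(\sigma c_i)}-1\big)\le a^{A_i^\sigma/(\sigma c_i)}\,\frac{a-1}{\sigma c_i}.$$
At most $\sigma c_i$ jobs have $\mu(j)=i$, so the increments total at most $(a-1)m\Psi_\sigma$.

Comparing the two bounds gives $\delta\Psi_\sigma\le\Psi_{\sigma/q}^{1/q}$. As $\Psi_\sigma=1$ for all small $\sigma$, induction yields $\ln\Psi_\sigma\le(q/\delta)\ln(1/\delta)$. Finally, $a^{A_i^\sigma/(\sigma c_i)}\le m\Psi_\sigma$. ■

#### 3.2.1 Proof of global fairness

We prove (1) with
$$\alpha=q^2\beta+H,\qquad H=10\delta^{-4}.$$
Fix a benchmark and $\tau>0$, and write $x_i=\tau c_i$. Let $\sigma$ be the scale with $q\tau\le\sigma<q^2\tau$. We will distribute at most $\Phi_{\alpha\tau}(L)$ units of credit, and use it to pay each machine $i$ its *due* $\min(O_i,x_i)$.

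A job is *early* if its round is $Q_\sigma$ or earlier, and *late* otherwise. Let $B_i$ be the number of private jobs on machine $i$. Call $i$ *crowded* if $B_i>Hx_i$. A job is *funded* if it is early, or if it is a private job on an uncrowded machine.

**Lemma 3.5** *A total credit of $\Phi_{\alpha\tau}(L)$ suffices to give one unit to every funded job and a* reserve *of $7\delta^{-4}x_i$ to every crowded machine $i$.*

**Proof:** By Lemma 3.4, $A_i^\sigma\le q^2\beta x_i$. Hence
$$\min(L_i,\alpha x_i)\ge A_i^\sigma+\min(B_i,Hx_i).$$
The first term funds the early shared jobs on $i$. If $i$ is uncrowded, the second term funds all its private jobs.

If $i$ is crowded, the second term is $10\delta^{-4}x_i$. Its quota in $Q_\rho$ is at most $(K+1/\eta)\rho c_i$, and the scales $\rho\le\sigma$ sum to $q\sigma/\delta$. So it holds at most $(K+1/\eta)q^3x_i/\delta\le3\delta^{-4}x_i$ early private jobs. What remains is the reserve. ■

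Let $Z$ be the set of machines whose final round is later than $P_\sigma$. Call a job *confined* if $F_j\subseteq Z$. Every job of $Q_\sigma$ or of a later round is confined. Funded jobs spend their credit as follows.

- An unconfined job pays 1 to its benchmark machine.
- A confined job pays $1/q$ to its benchmark machine and *saves* the remaining $\delta/q$.

By Lemma 3.3, the savings of the jobs of $P_\sigma$ suffice to give each $i\in Z$ a further $(\delta/q)p_\sigma(i)$, and we do so. The savings of a private job stay with the machine on which it runs.

Suppose an uncrowded machine $i$ has completed a round $Q_\rho$ with $\rho\ge\sigma$. It received at least $K\rho c_i\ge Kqx_i$ jobs in that round, all funded and confined. Thus
$$\text{each such round leaves machine }i\text{ with savings of at least }K\delta x_i=2x_i.\tag{2}$$

**Lemma 3.6** *Every machine can be paid its due.*

**Proof:** Consider a machine $o$.

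**Case 1: All benchmark jobs of $o$ are funded.** If $o\notin Z$, none of these jobs is confined, so $o$ receives $O_o$. If $o\in Z$, it receives at least $O_o/q+(\delta/q)\lfloor\sigma c_o\rfloor$. When $O_o\le\lfloor\sigma c_o\rfloor$, this is at least $O_o$. Otherwise $O_o>\sigma c_o\ge qx_o$, and the first term alone exceeds $x_o$.

In the other two cases, some job $j$ with $o(j)=o$ is unfunded, and hence late. So the final round of $o$ is later than $Q_\sigma$. We will pay $o$ the full amount $x_o$.

**Case 2: The algorithm has placed a job on $o$.** If $o$ is crowded, take $x_o$ from its reserve. If $o$ is uncrowded and $\sigma c_o\ge\eta$, then it has completed $Q_\sigma$, and we take $x_o$ from the savings in (2). If $o$ is uncrowded and $\sigma c_o<\eta$, then its first job is private and has scale above $\sigma$. That job saves $\delta/q\ge\eta>x_o$.

**Case 3: The algorithm has left $o$ empty.** Then $o$ is still in its first round, whose scale is below $q\eta/c_o$. The scale $\rho$ of $j$ is no larger, because $o\in F_j$. Hence
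$$x_o\le q\eta\tau/\rho.\tag{3}$$
Select one such job $j$ for each machine $o$ in this case, and call $x_o$ the *debt* of $j$. At most $m$ jobs are selected, and they are distinct. The *host* of $j$ is the machine on which it runs if $j$ is private, and is $\mu(j)$ if $j$ is shared. We show that every host $i$ can pay the debts of all the jobs it hosts.

*Suppose $i$ is uncrowded.* Its private jobs are funded, so every selected job it hosts belongs to some $P_\rho$ with $\rho\ge q\sigma$. It hosts at most $\rho c_i$ jobs of $P_\rho$. By (3), their debts total at most $q\eta x_i\le x_i$.

If it hosts any, then it took part in $P_\rho$, so $\rho c_i\ge1$. It therefore had positive quota in $Q_{\rho/q}$ and completed that round. Case 2 took at most $x_i$ from the savings of that round, so by (2) the rest covers these debts.

*Suppose $i$ is crowded.* It hosts at most $1+(K+1)\rho c_i$ jobs of scale $\rho$, and none if $\rho c_i<\eta$. Set aside one selected job from each scale that has one. By (3), their debts total at most
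$$\sum_{\rho\ge\eta/c_i}q\eta\tau/\rho\le q^2x_i/\delta.$$
List the other selected jobs hosted by $i$ in order of increasing scale. If the $t$-th has scale $\rho$, then
$$t\le(K+1)(q/\delta)\rho c_i\le3q\rho c_i/\delta^2.$$
By (3), its debt is at most $3q^2\delta x_i/t$. Since $t\le m$, these debts total at most $3q^2\delta(1+\ln m)x_i\le5\delta^{-4}x_i$.

Including Case 2, the demands on the reserve of $i$ are at most $(1+q^2/\delta+5\delta^{-4})x_i\le7\delta^{-4}x_i$. ■

**Theorem 3.7** *For unit jobs on $m\ge2$ machines of arbitrary capacities, the deterministic algorithm above is globally $\alpha$-fair with $\alpha=\log m+O(\log^{4/5}m)$. The hidden constant is absolute.*

**Proof:** The dues sum to $\Phi_\tau(O)$. So Lemmas 3.5 and 3.6 establish (1), and Lemma 2.3 gives fairness. Finally,
$$\alpha=q^2\beta+10\delta^{-4}=\log m+O\big(\delta\log m+\delta^{-1}\log(1/\delta)+\delta^{-4}\big),$$
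and the error term is $O(\log^{4/5}m)$ by the choice of $\delta$. ■

### 3.3 Global $O(\sqrt m)$-fairness with capacities and weights

Let $m\ge4$, $r=\sqrt m$, and $\epsilon=1/\log m$. Then $m^\epsilon=2$ and $\epsilon\le1/2$. Give machine $i$ the width $g_i=c_i^{1+\epsilon}$.

For job $j$, let $f(j)$ be a feasible machine of largest capacity, and let $F'_j=\{i\in F_j:c_i\ge c_{f(j)}/r\}$. The algorithm places $j$ on a machine of $F'_j$ with the least current height $L_i/g_i$.

**Theorem 3.8** *For weighted jobs on $m\ge4$ machines of arbitrary capacities, this algorithm is globally $103\sqrt m$-fair.*

**Proof:** Let $\alpha=103r$, and suppose (1) fails for some benchmark and some $\tau$. Then some machine has $L_i>\alpha\tau c_i$. Let $i^*$ be such a machine of largest capacity. The algorithm's choices do not change if all capacities, or all weights, are multiplied by a constant. So, allowing real weights, we may assume $\tau=c_{i^*}=1$.

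Machines with $c_i>1$ have $L_i\le\alpha c_i$, and all others have $g_i\le c_i$. Thus $\Phi_\alpha(L)\ge\sum_i\min(L_i,\alpha g_i)$, and so $D(\alpha)>0$. Machine $i^*$ has width 1 and height above $\alpha$, which gives $D(\alpha-1)>1$.

Starting at $h=\alpha-1$, we repeatedly lower $h$ so that the deficit at least doubles. We check at the end that $h$ never becomes negative.

Let $d=D(h)\ge1$ and $\theta=4d^{-\epsilon}$. Call a machine *small* if $c_i<d/(3m)$. Every other machine satisfies $c_i^{-\epsilon}\le(3m/d)^\epsilon\le\theta$, and hence $g_i\ge c_i/\theta$. Jobs whose benchmark machine is small carry at most $d/3$ marked weight.

Let $J$ be the set of jobs that have marked weight above $h$ and whose benchmark machine is not small. By Lemma 2.4 they carry at least $2d/3$ marked weight, so one of the following steps applies.

**Step A: The jobs of $J$ with $o(j)\in F'_j$ carry at least $d/3$.** Such a job has $y_j\le c_{o(j)}$ and runs on a machine of capacity at least $c_{o(j)}/r$. Its marked part therefore has thickness at most $r^{1+\epsilon}c_{o(j)}^{-\epsilon}\le2r\theta$. So the job starts above $h-2r\theta$, and machine $o(j)$ was at least that high.

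These benchmark machines have total capacity at least $d/3$, and hence total width at least $d/(3\theta)$. Lemma 2.4 gives $D(h-5r\theta)\ge rd$. We lower $h$ by $5r\theta$.

**Step B: The jobs of $J$ with $o(j)\notin F'_j$ carry at least $d/3$.** Among them choose $j$ to maximize $\gamma=c_{o(j)}$. Then
$$\text{the machines of capacity at most }\gamma\text{ have total capacity at least }d/3.\tag{4}$$
Job $j$ runs on a machine of capacity above $\gamma$, so its marked part has thickness at most $\gamma^{-\epsilon}\le\theta$. Machine $f(j)$ therefore has height at least $h-\theta$. Its capacity exceeds $r\gamma$, so its width is at least $r\gamma/\theta$. By Lemma 2.4, lowering $h$ by $\theta+\theta d/(r\gamma)$ raises the deficit to at least $2d$.

It remains to bound the total descent. After $t$ steps of type A we have $d\ge r^t$, and so $\theta\le4\cdot2^{-t/2}$. These steps descend by at most $20r/(1-2^{-1/2})\le69r$ in all.

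After $t$ steps of type B we have $d\ge2^t$. So the terms $\theta$ in these steps sum to at most $4/(1-2^{-\epsilon})\le8\log m\le9r$.

For the terms $\theta d/(r\gamma)$, lay the machines end to end on the positive axis in order of increasing capacity. Machine $i$ is an interval of length $c_i$ with density $1/c_i$, so the total mass is $m$. By (4), the interval $[d/6,d/3]$ has mass at least $d/(6\gamma)$. Since $d$ at least doubles at each step, these intervals have disjoint interiors. Hence $\sum d/\gamma\le6m$. As $\theta\le4$, these terms sum to at most $24m/r=24r$.

Any finite sequence of steps thus descends by at most $102r\le\alpha-1$. So the next step is always possible and the deficit grows without bound. This contradicts $D(h)\le\Phi_1(O)$. ■

### 3.4 Lower bounds

The first bound uses the construction of Azar, Naor, and Rom [3]. It shows that Theorem 3.1 is exact for every $m$, and that the leading term in Theorem 3.7 cannot be improved deterministically.

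**Theorem 3.9** ([3]) *For unit jobs on identical machines, no deterministic online algorithm is globally $\alpha$-fair or globally $\alpha$-balanced with $\alpha<\lfloor\log m\rfloor+1$.*

**Proof:** Start with $2^k$ machines, where $k=\lfloor\log m\rfloor$. Pair them, release one job feasible on each pair, and keep only the machines that the algorithm chooses. After $k$ such phases, release one job feasible only on the surviving machine, which then has load $k+1$. Placing each pair's job on its discarded machine gives maximum load 1. ■

The next bound explains why Section 3.2 needs a new algorithm.

**Theorem 3.10** *For every $m$ there are capacities and $n<2^{m+1}$ unit jobs on which the greedy rule that maximizes $c_i/(L_i+1)$ is not globally $(m/2)$-fair.*

**Proof:** Let $c_i=2^{m-i}$. In phase $i=1,\dots,m$, release $\sum_{l\ge i}c_l=2c_i-1$ jobs feasible on $\{i,\dots,m\}$. By induction, greedy ends phase $i$ with $L_l=ic_l$ for all $l\ge i$. So the jobs on machine $m$ finish with bandwidth $1/m$. Placing phase $i$ on machine $i$ gives every job more than $1/2$. ■

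Finally, Theorem 3.8 has the right order.

**Theorem 3.11** *For every $m\ge4$ there are capacities for which no deterministic online algorithm for weighted jobs is globally $\alpha$-fair with $\alpha<\sqrt m$.*

**Proof:** Let $c_1=1$, and let all other capacities be $1/\sqrt m$. For $j=2,\dots,m$, release a job of weight $m^j$ feasible on $\{1,j\}$.

If the algorithm ever places job $j$ on machine $j$, stop. The users of that job receive $m^{-j}/\sqrt m$. The benchmark places job $j$ on machine 1 and each earlier job on its own machine, giving every user at least $m^{-j}$.

Otherwise all jobs are on machine 1, and the total bandwidth is 1. A benchmark that uses $m-1$ different machines, including machine 1, has total bandwidth $1+(m-2)/\sqrt m\ge\sqrt m$. ■

## 4 An Open Problem

For unit jobs with arbitrary capacities, the best deterministic ratio lies between $\lfloor\log m\rfloor+1$ and $\log m+O(\log^{4/5}m)$. Is it $\log m+O(1)$, or do unequal capacities force an additive loss that grows with $m$?
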